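\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\renewcommand{\phi}{\varphi}
\newcommand{\K}{\mathsf{K}}
\newcommand{\St}{\mathsf{S}}
\newcommand{\Hw}{\mathsf{H}}
\newcommand{\Nx}{\mathsf{N}}
\newcommand{\Dg}{\mathsf{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\scr}[1]{\llbracket #1\rrbracket}
\newcommand{\test}{\mathbin{?}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\fact}{\mathrm{fact}}
\newcommand{\To}{\Rightarrow}

\title{Knowing and Voting in Any Order:\\ A Decidable Logic of Disjunction-Free Know-How Modalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowing that a strategy exists and knowing how to act differ only in the order of a knowledge operator and a quantifier over votes. This paper studies all one-step modalities built from such quantifiers, distributed and common knowledge, conjunction, and tests on the current state. They are interpreted over nondeterministic epistemic transition systems with a fixed finite set of agents and possibly infinitely many states and votes. We give a sound and complete logical system, which uses auxiliary conditionals, and prove that satisfiability is decidable. It stays decidable when the modalities are iterated by fixpoints that do not pass through tests. The problem is in \textsc{ExpTime} for each finite set of modalities. For all modalities together and at least three agents, it is \textsc{Tower}-complete. With at least two agents, it becomes undecidable if transitions must be deterministic or if modalities may use disjunction.
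\end{abstract}

\section{Introduction}

A ship approaches a harbour in fog. One of two channels is clear and the other is silted up. Helmsman $a$ must pick a channel without seeing which is which. Let $p$ say that the ship arrives safely, and let $[x]p$ say that picking channel $x$ guarantees $p$. The helmsman has a strategy, $\exists x[x]p$, and he knows it, $\K_a\exists x[x]p$. But he does not know how to arrive safely, because $\exists x\K_a[x]p$ is false. Naumov and Tao~\cite{nt17,nt18} write these three statements as $\St_ap$, $\K_a\St_ap$, and $\Hw_ap$, and they axiomatize the interplay of the three modalities for coalitions.

Other arrangements of the same parts describe other abilities. Several have since been axiomatized, each by its own construction. In this paper we treat all arrangements at once, and we show that their interplay is decidable.

\subsection{Informants}

Let $T_1$ be the system with two initial states, one for each position of the clear channel. A second agent $b$ watches a radar. She can tell the two states apart, but her vote has no effect. In both states $\exists x\K_b[x]p$ is true: agent $a$ supplies the vote and agent $b$ supplies the knowledge. This is the simplest of the non-homogeneous coalitions whose study is proposed at the end of~\cite{nt17}.

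\subsection{Voting in Stages}

In system $T_2$, agent $b$ also commands a tug. The ship is safe if she orders a tow exactly when the helmsman has picked the silted channel. Write $[x,y]p$ if votes $x$ of $a$ and $y$ of $b$ guarantee $p$. The statement $\Hw_{a,b}\,p$, which means $\exists x\exists y\K_{a,b}[x,y]p$, is true in both $T_1$ and $T_2$, because it lets the helmsman use the radar. The statement
\[
\exists x\,\K_a\,\exists y\,\K_{a,b}\,[x,y]p
\]
says that the helmsman can choose on his own information and leave the rest to his better informed partner. It is true in $T_2$ and false in $T_1$. Longer chains of command need more alternations.

\subsection{Levels of Knowledge}

In $T_1$, the helmsman knows that $b$ knows a safe channel: $\K_a\exists x\K_b[x]p$. Yet there is no channel that he knows she knows to be safe, so $\exists x\K_a\K_b[x]p$ is false. Adding more levels leads to a choice of votes whose success is common knowledge. Know-how based on common knowledge is the other question that~\cite{nt17} postpones.

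\subsection{Scripts}

We call such expressions \emph{scripts}. A script is built from statements $[\bar x]\phi$ by quantifiers over votes, knowledge operators, conjunction, and tests. The test $\psi\test\alpha$ requires $\alpha$ only if $\psi$ is true in the current state. For instance, $\exists x\K_a(q\test[x]p)$ says that $a$ knows a way to achieve $p$ provided that $q$. Every script without free variables is a formula. It can be negated and used as a goal or a test in other scripts. Here are some examples, where $\bar x_C$ lists the votes of coalition $C$ and $\bar y$ lists the remaining votes.

\begin{center}
\begin{tabular}{ll}
\toprule
strategy $\St_C\phi$ \cite{p02,nt17} & $\exists\bar x_C\,\forall\bar y\,[\bar x_C,\bar y]\phi$\\
know-how $\Hw_C\phi$ \cite{nt17} & $\exists\bar x_C\,\K_C\,\forall\bar y\,[\bar x_C,\bar y]\phi$\\
second-order know-how \cite{nt18so} & $\exists\bar x_C\,\K_D\,\forall\bar y\,[\bar x_C,\bar y]\phi$\\
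know-how with intelligence \cite{ny21} & $\forall\bar x_D\,\exists\bar x_C\,\K_C\,\forall\bar y\,[\bar x_D,\bar x_C,\bar y]\phi$\\
know-how in two stages & $\exists\bar x_C\,\K_C\,\exists\bar x_D\,\K_{C\cup D}\,\forall\bar y\,[\bar x_C,\bar x_D,\bar y]\phi$\\
\bottomrule
\end{tabular}
\end{center}

A script speaks about one transition. Abilities that take many steps arise by iteration. For example, $\mu z.(\K_C\phi\vee\Hw_Cz)$ says that $C$ knows how to reach, step by step, a state where it knows $\phi$. Any other script can be iterated in the same way.

\subsection{Universal Principles}

We ask which statements about scripts hold in all epistemic transition systems. As in~\cite{nt17}, the set of agents is fixed and finite, transitions may be nondeterministic, and the sets of states and votes may be infinite. The answer has four parts.

\begin{enumerate}
\item One logical system is sound and complete for all scripts, without fixpoints (Theorems~\ref{th:sound} and~\ref{th:complete}). Its proofs use auxiliary conditionals between scripts. For any finite set of modalities, finitely many axiom schemes suffice.
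\item Satisfiability is decidable, also with fixpoints whose variables do not occur free in tests (Theorems~\ref{th:decide} and~\ref{th:mu}). For every finite set of modalities it is in \textsc{ExpTime}. In particular, the logic of~\cite{nt17} is \textsc{ExpTime}-complete, and it remains so after adding any finite set of script modalities, common knowledge, and such fixpoints (Corollary~\ref{cor:exp}).
\item For all scripts together and at least three agents, satisfiability is \textsc{Tower}-complete (Theorem~\ref{th:tower}).
\item With at least two agents, satisfiability is undecidable over deterministic systems, and also if scripts are closed under disjunction (Theorem~\ref{th:undec}). Thus the nondeterminism allowed in~\cite{nt17} is essential for our results.
\end{enumerate}

The main difficulty is that a script can depend on several votes at once, at states far from the one where it is evaluated. A vote introduced to make one script true may therefore make another script true by accident. We show that all that a vote guarantees beyond a given state is summarized by one of boundedly many scripts, its \emph{trace}. We then show that boundedly many traces suffice to keep a script false.

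\subsection{Literature Review}

The logic of coalition power is due to Pauly~\cite{p02}. {\AA}gotnes and Alechina~\cite{aa19} proved completeness and complexity results for its extensions with distributed and common knowledge. Jamroga and {\AA}gotnes~\cite{ja07} introduced constructive knowledge operators, which let several levels of knowledge stand inside a strategy quantifier.

The closest completeness theorems are those of Naumov and Tao~\cite{nt18,nt18so} and of Naumov and Yuan~\cite{ny21} for the modalities in the table. Their systems, unlike ours, need no auxiliary formulae. We are not aware of earlier complexity bounds for satisfiability in these logics. Multi-step know-how was axiomatized, in different semantics, by Fervari, Herzig, Li, and Wang~\cite{fhlw17} and by Liu and Wang~\cite{lw25}. Recent complexity results concern particular modalities~\cite{a26,wh26}.

Wang~\cite{w17} proposed to explain the good behaviour of such logics by bundling a quantifier with a modality. He also showed that, with arbitrary predicates, the $\exists x\Box$ bundle is undecidable over S5. Bundled fragments are studied further in~\cite{prw18,lprw22}. The decidable monodic fragments allow one free variable under a modality~\cite{wz01}, whereas scripts allow any number. Full first-order logic with common knowledge is not recursively axiomatizable~\cite{w00}. Without knowledge, unrestricted quantification over actions is axiomatizable but undecidable~\cite{cgm25}, and Strategy Logic with one goal per quantifier prefix is decidable~\cite{mmpv12}.

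Technically, the closest work is by Chen, Madelaine, and Martin~\cite{cmm15}. They proved that entailment between first-order sentences built from $\exists$, $\forall$, and $\wedge$ is decidable in triple exponential time, and that adding $\vee$ makes it undecidable. Scripts are a modal version of these sentences, and our canonical votes are Skolem terms, as in their canonical model. We also use the usual tree construction for distributed knowledge~\cite{fhv92,nt18} and Pratt's elimination of types~\cite{p79}.

\subsection{Paper Outline}

Section~\ref{sec:syntax} defines the language. Sections~\ref{sec:axioms} to~\ref{sec:sound} give the axioms, sample derivations, and soundness. Section~\ref{sec:complete} proves completeness and decidability. Section~\ref{sec:mu} adds fixpoints, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Syntax and Semantics}\label{sec:syntax}

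Fix a finite nonempty set of agents $\A$. Constants in our bounds may depend on it. Subsets of $\A$ are called coalitions. The models are those of~\cite{nt17}.

\begin{definition}
An epistemic transition system consists of a set of states $W$, an equivalence relation $\sim_a$ on $W$ for each agent $a$, a nonempty set of votes $V$, a mechanism $M\subseteq W\times V^\A\times W$, and a valuation $\pi$. It must be nonterminating: for all $w\in W$ and $\mathbf s\in V^\A$ there is $w'$ with $(w,\mathbf s,w')\in M$. It is deterministic if this $w'$ is always unique.
\end{definition}

Let $\sim_C$ be the intersection of the relations $\sim_a$ for $a\in C$. In particular, $\sim_\varnothing$ relates all states. Following~\cite{bs20}, we use one operator for distributed and common knowledge.

\begin{definition}
A group is a nonempty set $F$ of coalitions. Relation $\sim_F$ is the least equivalence relation containing $\sim_C$ for all $C\in F$. We write $F\sqsubseteq G$ if every member of $G$ includes a member of $F$.
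\end{definition}

We identify coalition $C$ with group $\{C\}$. Common knowledge of $C$ corresponds to the group $\{\{a\}\mid a\in C\}$. Note that $F\sqsubseteq G$ implies ${\sim_G}\subseteq{\sim_F}$.

\begin{definition}
Formulae $\phi$ and scripts $\alpha$ are given by the grammar
\begin{align*}
\phi&:=p\mid\neg\phi\mid\phi\to\phi\mid\K_F\phi\mid\scr{\theta},\\
\alpha&:=[\bar x]\phi\mid\textstyle\bigwedge\Delta\mid\phi\test\alpha\mid\K_F\alpha\mid\exists x\,\alpha\mid\forall x\,\alpha.
\end{align*}
Here $\theta$ is a closed script, that is, one without free vote variables; $\Delta$ is a finite, possibly empty, set of scripts; and $\bar x$ is an $\A$-indexed tuple of vote variables, not necessarily distinct.
\end{definition}

Formula $\phi$ is a \emph{goal} in $[\bar x]\phi$ and a \emph{test} in $\phi\test\alpha$. Goals and tests count as subformulae. The \emph{parts} of a script are the scripts at the nodes of its parse tree, not looking inside goals and tests. Its \emph{size} is the number of these nodes. We assume that no variable is quantified twice on a branch of this tree.

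\begin{definition}
For a state $w$ and an assignment $g$ of votes to the free variables of a script, satisfaction is defined by the usual Boolean clauses and the following ones:
\begin{enumerate}
\item $w\Vdash p$ if $w\in\pi(p)$,
\item $w\Vdash\K_F\phi$ if $u\Vdash\phi$ for all $u\sim_Fw$,
\item $w\Vdash\scr\theta$ if $(w,\varnothing)\Vdash\theta$,
\item $(w,g)\Vdash[\bar x]\phi$ if $u\Vdash\phi$ whenever $(w,g(\bar x),u)\in M$,
\item $(w,g)\Vdash\bigwedge\Delta$ if $(w,g)\Vdash\alpha$ for all $\alpha\in\Delta$,
\item $(w,g)\Vdash\phi\test\alpha$ if $w\nVdash\phi$ or $(w,g)\Vdash\alpha$,
\item $(w,g)\Vdash\K_F\alpha$ if $(u,g)\Vdash\alpha$ for all $u\sim_Fw$,
\item $(w,g)\Vdash\exists x\,\alpha$ if $(w,g[x\mapsto e])\Vdash\alpha$ for some $e\in V$, and dually for $\forall x\,\alpha$.
\end{enumerate}
\end{definition}

A \emph{script modality} is a formula $\scr\theta$ in which some propositional variables serve as argument places. Modalities $\St_C$ and $\Hw_C$ are defined by the table in the introduction.

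Our proofs compare scripts that have free variables. A \emph{claim} $\alpha[g]$, also called an instance of $\alpha$, results from replacing each free variable $x$ of script $\alpha$ by a \emph{parameter} $g(x)$.

\begin{definition}
A conditional is an expression $\Gamma\To\delta$, where $\Gamma$ is a finite set of claims, called premises, and $\delta$ is a claim. It is true at state $w$ if every assignment of votes to parameters that makes all premises true at $w$ also makes $\delta$ true at $w$.
\end{definition}

A conditional binds its parameters. We therefore let any objects serve as parameters and identify conditionals that differ by a one-to-one renaming of them. We also identify $\scr\theta$ with the conditional $\To\theta$. \emph{Extended formulae} are built from propositional variables and conditionals by $\neg$, $\to$, and $\K_F$. Goals and tests are always ordinary formulae.

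\begin{definition}
A script or claim is $F$-stable if it is built by conjunctions and quantifiers from expressions $\K_G\alpha$ with $G\sqsubseteq F$. An extended formula is $F$-stable if it is either $\K_G\phi$ with $G\sqsubseteq F$ or a conditional all of whose claims are $F$-stable.
\end{definition}

\section{Axioms}\label{sec:axioms}

The system contains all propositional tautologies and three lists of axioms. In the \emph{epistemic axioms}, $\phi$ and $\psi$ are extended formulae.
\begin{enumerate}
\item Truth: $\K_F\phi\to\phi$.
\item Negative Introspection: $\neg\K_F\phi\to\K_F\neg\K_F\phi$.
\item Distributivity: $\K_F(\phi\to\psi)\to(\K_F\phi\to\K_F\psi)$.
\item Monotonicity: $\K_F\phi\to\K_G\phi$, if $F\sqsubseteq G$.
\item Induction: $\K_\varnothing(\phi\to\bigwedge_{C\in F}\K_C\phi)\to(\phi\to\K_F\phi)$.
\end{enumerate}
The \emph{local axioms} describe reasoning about votes within one state.
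\begin{enumerate}\setcounter{enumi}{5}
\item Identity: $\Gamma,\gamma\To\gamma$.
\item Cut: $(\Gamma\To\gamma)\wedge(\Gamma',\gamma\To\delta)\to(\Gamma,\Gamma'\To\delta)$.
\item Conjunction: $(\Gamma\To\bigwedge\Delta)\leftrightarrow\bigwedge_{\delta\in\Delta}(\Gamma\To\delta)$.
\item Test: $(\Gamma\To\phi\test\delta)\leftrightarrow(\phi\to(\Gamma\To\delta))$.
\item Instantiation: $\forall x\,\alpha\To\alpha[e/x]$ and $\alpha[e/x]\To\exists x\,\alpha$.
\item Fresh Vote: $(\Gamma\To\alpha[e/x])\to(\Gamma\To\forall x\,\alpha)$ and $(\Gamma,\alpha[e/x]\To\delta)\to(\Gamma,\exists x\,\alpha\To\delta)$, if parameter $e$ does not occur in the conditional on the right.
\item Factivity: $\K_F\gamma\To\gamma$.
\end{enumerate}
The remaining axioms connect votes with knowledge and transitions. Here $\mathbf s$ is a tuple of parameters.
\begin{enumerate}\setcounter{enumi}{12}
\item Stability: $\sigma\to\K_F\sigma$, if $\sigma$ is an $F$-stable conditional.
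\item Transfer: $\K_F(\Gamma\To\delta)\to(\Gamma\To\K_F\delta)$, if all claims in $\Gamma$ are $F$-stable.
\item Cooperation: $[\mathbf s](\phi\to\psi),[\mathbf s]\phi\To[\mathbf s]\psi$.
\item Empty Coalition: $\K_\varnothing\phi\to(\To[\mathbf s]\phi)$.
\item Nontermination: $\neg\St_\A\bot$.
\end{enumerate}
The inference rules are Modus Ponens and Necessitation for each $\K_F$. Provability is denoted by $\vdash$.

\section{Derivation Examples}

The first lemma gives two rules that we will use without mention.

\begin{lemma}\label{lem:rules}
The following are propositional consequences of the local axioms:
\begin{enumerate}
\item $(\Gamma\To\delta)\to(\Gamma'\To\delta)$, where $\Gamma\subseteq\Gamma'$;
\item $(\alpha[e/x]\To\beta[e/x])\to(Qx\,\alpha\To Qx\,\beta)$, where $Q\in\{\exists,\forall\}$ and $e$ occurs in neither $\alpha$ nor $\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
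For the first formula, apply Cut with the instance $\Gamma',\delta\To\delta$ of Identity. For the second, Instantiation and Cut give $\forall x\,\alpha\To\beta[e/x]$ and $\alpha[e/x]\To\exists x\,\beta$, respectively. Now apply Fresh Vote.
\end{proof}

The next lemma generalizes the strategic introspection principles of~\cite{nt17}.

\begin{lemma}\label{lem:intro}
If $\sigma$ is an $F$-stable extended formula, then $\vdash\sigma\to\K_F\sigma$ and $\vdash\neg\sigma\to\K_F\neg\sigma$.
\end{lemma}
\begin{proof}
For a conditional, the first statement is Stability. For $\K_G\phi$, it follows from positive introspection, which is derivable in S5, and Monotonicity. With Truth we get $\vdash\sigma\leftrightarrow\K_F\sigma$. The second statement then follows from Negative Introspection.
\end{proof}

As a last example, we derive the Epistemic Determinicity axiom of~\cite{nt17}.

\begin{lemma}
$\vdash\Hw_C(\phi\to\psi)\to(\K_C\St_\varnothing\phi\to\Hw_C\psi)$.
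\end{lemma}
\begin{proof}
Take distinct parameters $\bar e$ for $C$ and $\bar e'$ for the other agents. Let $\gamma$ be the $C$-stable claim $\K_C\forall\bar y[\bar e,\bar y](\phi\to\psi)$. Factivity, Instantiation, and Cut give $\gamma\To[\bar e,\bar e'](\phi\to\psi)$ and $\St_\varnothing\phi\to(\To[\bar e,\bar e']\phi)$. By Cooperation, Cut, and Fresh Vote, $\vdash\St_\varnothing\phi\to(\gamma\To\forall\bar y[\bar e,\bar y]\psi)$. By Necessitation, Distributivity, and Transfer, $\vdash\K_C\St_\varnothing\phi\to(\gamma\To\K_C\forall\bar y[\bar e,\bar y]\psi)$. Quantify $\bar e$ existentially on both sides by Lemma~\ref{lem:rules} and apply Cut.
\end{proof}

\section{Soundness}\label{sec:sound}

\begin{theorem}\label{th:sound}
Every provable extended formula is true in all states of all epistemic transition systems.
\end{theorem}
\begin{proof}
The epistemic axioms and the rules are sound for the usual reasons, since $\K_\varnothing$ ranges over all states. The local axioms are laws of first-order logic together with reflexivity of $\sim_F$. Under a fixed assignment, an $F$-stable claim has the same truth value in all states of a $\sim_F$-class. This gives Stability. It also gives Transfer: if $\Gamma$ is true at $w$ under an assignment, then $\Gamma$, and hence $\delta$, is true under it at every $u\sim_Fw$. The last three axioms follow from the clause for $[\bar x]\phi$ and nontermination.
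\end{proof}

\section{Completeness}\label{sec:complete}

Fix a formula $\chi$. Let $\Phi_0$ be the set of subformulae of $\chi$ and of $\St_\A\bot$, and let $n=|\Phi_0|$. Let $k$ bound the size of the scripts $\theta$ with $\scr\theta\in\Phi_0$. Parts of these scripts are called \emph{basic}. We write $f(k)$ for a computable bound, not always the same one, that is at most a tower of exponentials of height $O(k)$.

\subsection{Coherent Families}

For each basic $\alpha$, define a finite set of scripts $P(\alpha)$:
\begin{gather*}
P([\bar x]\phi)=\{[\bar x]\phi\},\qquad P(\textstyle\bigwedge\Delta)=\bigcup_{\beta\in\Delta}P(\beta),\qquad P(\phi\test\beta)=P(\beta),\\
P(\K_F\beta)=\{\K_F\beta\}\cup P(\beta),\qquad P(Qx\,\beta)=\{Qx\textstyle\bigwedge\Delta\mid\Delta\subseteq P(\beta)\}.
\end{gather*}
The scripts \emph{generated} by $\theta$ are its parts $\alpha$, the members of the sets $P(\alpha)$, and the conjunctions $\bigwedge\Delta$ with $\Delta\subseteq P(\alpha)$. Put
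\[
d_0=0,\qquad d_{j+1}=k^2(k+1)^{d_j},\qquad B=d_{k+1}+2.
\]
Let $\Sigma$ consist of $\Phi_0$, all conditionals $\sigma$ with at most $B$ premises whose claims are instances of generated scripts, and all formulae $\K_F\sigma$ for such $\sigma$. Each $\theta$ generates at most $f(k)$ scripts, each with at most $k$ free variables. Hence $|\Sigma|\le n^{f(k)}$.

A \emph{type} is a set $t\subseteq\Sigma$ that, read as a truth assignment, respects the Boolean connectives in $\Phi_0$ and satisfies all instances of the local axioms, Truth, Transfer, and Nontermination that are Boolean combinations of members of $\Sigma$. Write $t\approx_Ct'$ if types $t$ and $t'$ contain the same $C$-stable formulae.

\begin{definition}
A set $\mathcal T$ of types is coherent if, for each $t\in\mathcal T$:
\begin{enumerate}
\item[(C1)] $t\approx_\varnothing t'$ for all $t'\in\mathcal T$;
\item[(C2)] if $\K_F\phi\in\Sigma\setminus t$, then there is a chain $t=t_0\approx_{C_1}t_1\approx_{C_2}\dots\approx_{C_m}t_m$ in $\mathcal T$ with all $C_i\in F$ and $\phi\notin t_m$;
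\item[(C3)] if $(\Gamma\To[\mathbf s]\psi)\in\Sigma\setminus t$, then some $t'\in\mathcal T$ omits $\psi$ and contains every $\phi$ with $(\Gamma\To[\mathbf s]\phi)\in t$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:coherent}
If $\nvdash\neg\chi$, then $\chi$ belongs to a member of a coherent family.
\end{lemma}
\begin{proof}
Take a maximal consistent set of extended formulae containing $\chi$. Let $\mathcal X$ be the collection of maximal consistent sets that agree with it on all formulae $\K_\varnothing\phi$. Let $\mathcal T=\{X\cap\Sigma\mid X\in\mathcal X\}$. Its members are types, and (C1) follows from Lemma~\ref{lem:intro} and Truth.

If $X\in\mathcal X$ and $\K_C\phi\notin X$, then $\{\psi\mid\K_C\psi\in X\}\cup\{\neg\phi\}$ extends to a maximal consistent set $X'$, as in any normal modal logic. By Lemma~\ref{lem:intro}, sets $X$ and $X'$ agree on $C$-stable formulae, so $X'\in\mathcal X$. In particular, if $\phi$ belongs to all members of $\mathcal X$, then so does $\K_\varnothing\phi$.

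Suppose that (C2) fails for $t=X\cap\Sigma$ and $\K_F\phi$. Let $\zeta$ be the disjunction of the complete descriptions of the types reachable from $t$ by chains as in (C2). Then $\zeta\in X$ and $\vdash\zeta\to\phi$. By the previous paragraph, $\zeta\to\bigwedge_{C\in F}\K_C\zeta$ belongs to all members of $\mathcal X$. Induction gives $\K_F\zeta\in X$. Hence $\K_F\phi\in X$, a contradiction.

Suppose that (C3) fails for $t=X\cap\Sigma$. Let $\phi_1,\dots,\phi_m$ be all formulae with $(\Gamma\To[\mathbf s]\phi_i)\in t$. The formula $\eta=\phi_1\to(\dots\to(\phi_m\to\psi))$ belongs to all members of $\mathcal X$. By Empty Coalition, $(\Gamma\To[\mathbf s]\eta)\in X$. Applying Cooperation and Cut $m$ times gives $(\Gamma\To[\mathbf s]\psi)\in X$, a contradiction.
\end{proof}

\subsection{Canonical States and Votes}\label{sec:canon}

We now turn a coherent family into a transition system. Most of the construction is used again in Section~\ref{sec:mu}, so we carry it out under weaker assumptions.

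\begin{definition}
A frame is a connected undirected multigraph whose edges are labeled by coalitions and whose points carry subsets of $\Sigma$, such that
\begin{enumerate}
\item each point satisfies all instances of the local axioms whose conditionals are in $\Sigma$,
\item the ends of an edge labeled $C$ carry the same $C$-stable conditionals,
\item each point has a loop with each label.
\end{enumerate}
In addition, some closed basic scripts are designated as active at each point.
\end{definition}

Fix a frame and a point $w_0$. The \emph{states} are the sequences $w_0,(C_1,i_1,w_1),\dots,(C_m,i_m,w_m)$, where $i_j\in\mathbb N$ and points $w_{j-1}$ and $w_j$ are joined by an edge labeled $C_j$. Let $\ell(v)$ be the last point of state $v$. The states form a tree with labeled edges, in which each child has infinitely many copies.

Let $u\sim_av$ if $a$ belongs to every label on the simple path between $u$ and $v$. Every walk from $u$ to $v$ crosses all edges of this path. Therefore,
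\begin{equation}\label{eq:path}
u\sim_Fv\quad\text{iff}\quad F\sqsubseteq E\text{ for every label $E$ on the simple path between $u$ and $v$.}
\end{equation}
In particular, each $\sim_F$-class is connected in the tree.

We write $\phi\in\ell(v)$ if point $\ell(v)$ carries $\phi$, and $\Gamma\vdash_v\delta$ if it carries $\Gamma\To\delta$. The local axioms and Lemma~\ref{lem:rules} apply to $\vdash_v$ as long as we use instances of generated scripts and fewer than $B$ premises. All arguments below stay within these limits.

Votes are defined together with runs, which record the evaluation of an active script.

\begin{definition}
Every natural number is a vote. If $\theta$ is active at $\ell(u)$, then the one-element sequence $(\theta,u,\varnothing)$ is a run. A run $r$ ending in $(\alpha,u,g)$ can be extended by
\begin{enumerate}
\item $(\beta,u,g)$, if $\alpha=\bigwedge\Delta$ and $\beta\in\Delta$, or if $\alpha=\phi\test\beta$ and $\phi\in\ell(u)$;
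\item $(\beta,u',g)$, if $\alpha=\K_F\beta$ and $u\sim_Fu'$;
\item $(\beta,u,g[x\mapsto e])$, if $\alpha=\forall x\,\beta$ and $e$ is a vote;
\item $(\beta,u,g[x\mapsto r])$, if $\alpha=\exists x\,\beta$. In this case $r$ itself is a vote, called a token.
\end{enumerate}
The set $V$ of votes and the set of runs are the least sets closed under these clauses.
\end{definition}

A run starting with $(\theta,u,\varnothing)$ has \emph{origin} $(\theta,u)$. A run ending in $([\bar x]\phi,v,g)$ \emph{promises $\phi$ at} $(v,g(\bar x))$. A token ending in $(\exists x\,\beta,u,g)$ \emph{sits at} $u$ and \emph{cites} the values of $g$. It cites at most $k$ votes, all generated before it. Numbers cite nothing. The \emph{parent} of a token is its longest proper initial segment that is a token, if there is one. A token cites its parent.

\subsection{Traces}

The trace $\tr(\alpha,u,v)$ expresses, in terms of state $v$, what is guaranteed by the truth of $\alpha$ at state $u$.

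\begin{definition}
For basic $\alpha$ and states $u,v$, the set $\tr(\alpha,u,v)\subseteq P(\alpha)$ is defined by
\begin{align*}
\tr([\bar x]\phi,u,v)&=\{[\bar x]\phi\}\text{ if $u=v$, and $\varnothing$ otherwise},\\
\tr(\textstyle\bigwedge\Delta,u,v)&=\textstyle\bigcup_{\beta\in\Delta}\tr(\beta,u,v),\\
\tr(\phi\test\beta,u,v)&=\tr(\beta,u,v)\text{ if $\phi\in\ell(u)$, and $\varnothing$ otherwise},\\
\tr(\K_F\beta,u,v)&=\{\K_F\beta\}\text{ if $u\sim_Fv$, and }\textstyle\bigcup_{u'\sim_Fu}\tr(\beta,u',v)\text{ otherwise},\\
\tr(Qx\,\beta,u,v)&=\{Qx\textstyle\bigwedge\tr(\beta,u,v)\}.
\end{align*}
\end{definition}

In conditionals, a trace stands for its conjunction. The next lemma moves traces along the tree.

\begin{lemma}\label{lem:trace}
For every basic $\alpha$ and every assignment $g$ of parameters to its free variables:
\begin{enumerate}
\item[(a)] $\alpha[g]\vdash_u\tr(\alpha,u,u)[g]$.
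\item[(b)] Let an edge labeled $E$ join $v$ and $v'$, and let $u$ lie on the side of $v$. Then $\tr(\alpha,u,v')$ is $E$-stable and $\tr(\alpha,u,v)[g]\vdash_v\tr(\alpha,u,v')[g]$.
\item[(c)] If $\K_F\alpha$ is basic and $u\sim_Fv$, then $\K_F\alpha[g]\vdash_v\tr(\alpha,u,v)[g]$.
\item[(d)] If $\vdash_u\alpha[g]$, then $\vdash_v\tr(\alpha,u,v)[g]$ for every state $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $\alpha$ and suppress $g$. In (a) and (b), conjunctions and tests are handled by the corresponding axioms. Quantifiers are handled by Lemma~\ref{lem:rules} and the induction hypothesis with a fresh parameter. The other cases of (a) follow from Identity and Conjunction.

For (b), let first $\alpha=[\bar x]\phi$. Since $u\ne v'$, the trace at $v'$ is the empty conjunction. Next, let $\alpha=\K_G\beta$. If $u\sim_Gv'$, then $G\sqsubseteq E$ and $u\sim_Gv$ by~\eqref{eq:path}. So both traces are the $E$-stable set $\{\alpha\}$. If $u\not\sim_Gv'$, then the whole $\sim_G$-class of $u$ lies on the side of $v$. By the induction hypothesis, for each $u'$ in this class, $\tr(\beta,u',v')$ is $E$-stable and $\tr(\beta,u',v)\vdash_v\tr(\beta,u',v')$. It remains to see that
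\begin{equation}\label{eq:kstep}
\tr(\K_G\beta,u,v)\vdash_v\tr(\beta,u',v)\qquad\text{whenever }u\sim_Gu'.
\end{equation}
If $u\sim_Gv$, this is part (c) for $\beta$. Otherwise, the second trace is a subset of the first.

For (c), let $u=v_0,\dots,v_m=v$ be the simple path. Factivity and (a) give $\K_F\alpha\vdash_{v_0}\tr(\alpha,u,v_0)$. If $\K_F\alpha\vdash_{v_i}\tr(\alpha,u,v_i)$, then $\K_F\alpha\vdash_{v_i}\tr(\alpha,u,v_{i+1})$ by (b). By (b) and~\eqref{eq:path}, this conditional is stable for the label of the edge to $v_{i+1}$. So it holds at $v_{i+1}$ too. Part (d) has the same proof, without the premise.
\end{proof}

Transfer applies only to stable premises. The next lemma shows that traces become stable, and stop changing, far enough down a branch. An \emph{$F$-escape} from $v$ is a downward path $v=v_0,v_1,\dots,v_m$ with $m=k|F|$ edges whose labels run cyclically through $F$.

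\begin{lemma}\label{lem:escape}
Let $v_0,\dots,v_m$ be an $F$-escape, and let $u$ be outside the subtree rooted at $v_1$. Then $\tr(\alpha,u,v_m)$ is $F$-stable. It equals $\tr(\alpha,u,v')$ for every $v'\sim_Fv_m$ in the subtree rooted at $v_m$.
\end{lemma}
\begin{proof}
Consider a call $\tr(\beta,u_j,v_m)$ in the recursive computation of $\tr(\alpha,u,v_m)$. It is reached through a chain $u=u_0\sim_{G_1}u_1\sim_{G_2}\dots\sim_{G_j}u_j$ of classes that do not contain $v_m$. Classes are connected, so $u_j$ is outside the subtree rooted at $v_m$. Thus a script $[\bar x]\phi$ contributes nothing, either for $v_m$ or for $v'$.

Let $\beta=\K_G\beta'$. If $u_j\not\sim_Gv_m$, then $u_j\not\sim_Gv'$, and both computations continue with the same calls. Suppose that $u_j\sim_Gv_m$. The $j$ classes of the chain and the $\sim_G$-class of $u_j$ together connect $u$ with $v_m$. Hence they cover all $k|F|$ edges of the escape. Since $j+1\le k$, one of them contains at least $|F|$ of these edges, and these are consecutive. Every member of $F$ labels one of them, so the group $G'$ of this class satisfies $G'\sqsubseteq F$. The class then contains the whole escape, including $v_m$, so it is the last class. Therefore $G\sqsubseteq F$ and $u_j\sim_Gv'$. Both computations return the $F$-stable set $\{\K_G\beta'\}$.
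\end{proof}

\subsection{Tracking Tokens}\label{sec:tokens}

For a token $r$ ending in $(\exists x\,\beta,u,g)$, a state $v$, and a set $T$ of tokens, let
\[
\fact_v(r)=\tr(\beta,u,v)[g[x\mapsto r]],\qquad\Gamma_v(T)=\{\fact_v(r)\mid r\in T\}.
\]
Here votes are used as parameters. Each parameter of $\fact_v(r)$ is either $r$ or a vote cited by $r$.

\begin{lemma}\label{lem:run}
Let $r$ be a run with origin $(\theta,u_0)$, and let $v$ be a state.
\begin{enumerate}
\item[(a)] If $r$ is a token ending in $(\exists x\,\beta,u,g)$, then $\gamma\vdash_v(\exists x\bigwedge\tr(\beta,u,v))[g]$, where $\gamma$ is $\fact_v(r')$ if $r$ has a parent $r'$, and $\tr(\theta,u_0,v)$ otherwise.
\item[(b)] If $r$ promises $\phi$ at $(v,\mathbf s)$, then $\gamma\vdash_v[\mathbf s]\phi$, where $\gamma$ is either $\tr(\theta,u_0,v)$ or $\fact_v(r')$ for a token $r'$ that is an initial segment of $r$ and an entry of $\mathbf s$.
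\end{enumerate}
\end{lemma}
\begin{proof}
Associate the claim $\tr(\alpha,u,v)[g]$ with each triple $(\alpha,u,g)$ of the run. The first claim is $\tr(\theta,u_0,v)$. The claim just after an existential step with token $r'$ is $\fact_v(r')$. At any other step, the earlier claim yields the later one at $v$, by Conjunction, Identity, \eqref{eq:kstep}, or Instantiation. This proves (a).

For (b), the last claim yields $[\mathbf s]\phi$. Go backwards along the run. The property of yielding $[\mathbf s]\phi$ passes over non-existential steps by Cut. It passes over an existential step whose token $r'$ is not an entry of $\mathbf s$ by Fresh Vote, because $r'$ does not cite itself. So we reach either $\fact_v(r')$ for an entry $r'$ of $\mathbf s$ or the first claim.
\end{proof}

Chains of citations can be arbitrarily long, but we need to follow them only to a bounded depth. For a set $Y$ of at most $k$ votes, let $T_j(Y)$ be the set of all tokens that are initial segments, not necessarily proper, of tokens reachable from $Y$ by at most $d_j$ citations. Then
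\[
|T_j(Y)|\le k\cdot(k+1)^{d_j}\cdot k=d_{j+1}.
\]
The following locality argument, in the style of Ehrenfeucht and Fra\"iss\'e, trades depth for one more vote.

\begin{lemma}\label{lem:exchange}
Let $j\ge1$ and $|Y\cup\{e\}|\le k$. Then $T_{j-1}(Y\cup\{e\})$ consists of a set $U\subseteq T_j(Y)$ and further tokens $r_1,\dots,r_m$ such that, for each $i$:
\begin{enumerate}
\item $r_i$ is not in $Y$ and is not cited by any member of $U\cup\{r_1,\dots,r_i\}$;
\item the parent of $r_i$, if there is one, belongs to $U\cup\{r_1,\dots,r_{i-1}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T'=T_{j-1}(Y\cup\{e\})$. Let $U$ be the set of tokens reachable from $Y$ by a chain of citations that lies inside $T'$. A shortest such chain has fewer than $|T'|\le d_j$ citations, so $U\subseteq T_j(Y)$. Set $U$ contains all tokens in $Y$ and all members of $T'$ cited by members of $U$. List $T'\setminus U$ so that each token comes after those that it cites. This gives the first property. The second holds because $T'$ is closed under parents and a token cites its parent.
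\end{proof}

\subsection{Truth Lemma}

Let $\mathcal T$ be a coherent family. Regard it as a frame in which $t$ and $t'$ are joined by an edge labeled $C$ when $t\approx_Ct'$. Script $\theta$ is active at $t$ if $\scr\theta\in\Phi_0\cap t$. Take the states and votes defined above, and let $\pi(p)=\{v\mid p\in\ell(v)\}$. The mechanism permits every transition that breaks no promise:
\[
(v,\mathbf s,v')\in M\quad\text{iff}\quad\phi\in\ell(v')\text{ for every $\phi$ promised at }(v,\mathbf s).
\]
Satisfaction makes sense without nontermination, which we verify afterwards.

\begin{lemma}\label{lem:truth}
For every $\phi\in\Phi_0$ and every state $v$, we have $v\Vdash\phi$ iff $\phi\in\ell(v)$.
\end{lemma}
\begin{proof}
We use induction on the formula. The Boolean cases are immediate. If $\K_F\psi\in\ell(v)$, then by~\eqref{eq:path} this formula belongs to $\ell(u)$ for all $u\sim_Fv$, and so does $\psi$. If $\K_F\psi\notin\ell(v)$, then the chain in (C2) gives a state $u\sim_Fv$ with $\psi\notin\ell(u)$.

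Consider $\scr\theta$. The lemma already holds for its goals and tests. By induction on a part $\alpha$ of $\theta$, we have $(u,g)\Vdash\alpha$ whenever a run ends in $(\alpha,u,g)$. Indeed, for $[\bar x]\psi$ this is the definition of $M$, and the other cases are the clauses for extending a run. Hence $\scr\theta\in\ell(v)$ implies $v\Vdash\scr\theta$.

The converse is the case $\alpha=\theta$ and $j=k$ of the following statement. Let $\alpha$ be a part of $\theta$ of size at most $j\le k$. Let $g$ assign votes to the variables quantified above $\alpha$, let $Y$ be its range, and let $T=T_j(Y)$. Then, for every state $v$,
\begin{equation}\label{eq:refute}
\Gamma_v(T)\nvdash_v\alpha[g]\quad\text{implies}\quad(v,g)\nVdash\alpha.
\end{equation}
We prove this by induction on $\alpha$. Note that $|T|\le B-2$.

\smallskip\noindent\emph{Case 1: $\alpha$ is $\bigwedge\Delta$ or $\psi\test\beta$.} In the first case, $\Gamma_v(T)\nvdash_v\beta[g]$ for some $\beta\in\Delta$. In the second, $\psi\in\ell(v)$ and $\Gamma_v(T)\nvdash_v\beta[g]$. Apply the induction hypothesis.

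\smallskip\noindent\emph{Case 2: $\alpha=\forall x\,\beta$.} Take a number $e$ that is not a parameter of the conditional. Then $T_j(Y\cup\{e\})=T$, and $\Gamma_v(T)\nvdash_v\beta[g[x\mapsto e]]$ by Fresh Vote. Apply the induction hypothesis.

\smallskip\noindent\emph{Case 3: $\alpha=\exists x\,\beta$.} Let $e$ be any vote, and take $U,r_1,\dots,r_m$ from Lemma~\ref{lem:exchange}. Since $U\subseteq T$, we have $\Gamma_v(U)\nvdash_v\alpha[g]$. We add the premises $\fact_v(r_i)$ in order, keeping the conditional false. First add the existential claim of Lemma~\ref{lem:run}(a) for $r_i$. Cut allows this, because that claim follows either from the fact of the parent, which is already a premise, or from a trace that holds at $v$ by Lemma~\ref{lem:trace}(d). By Lemma~\ref{lem:exchange}, token $r_i$ is not a parameter of the resulting conditional. So Fresh Vote lets us replace the existential claim by its instance $\fact_v(r_i)$. After $m$ rounds, Instantiation and Cut give
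\[
\Gamma_v(T_{j-1}(Y\cup\{e\}))\nvdash_v\beta[g[x\mapsto e]].
\]
By the induction hypothesis, $(v,g[x\mapsto e])\nVdash\beta$. As $e$ was arbitrary, $(v,g)\nVdash\alpha$.

\smallskip\noindent\emph{Case 4: $\alpha=\K_F\beta$.} Using loops, choose an $F$-escape $v=v_0,\dots,v_m$ with $\ell(v_i)=\ell(v)$ for all $i$. Since $T$ is finite and $v_1$ has infinitely many copies, we may assume that no token of $T$ sits in the subtree rooted at $v_1$. By Lemma~\ref{lem:trace}(b), $\fact_{v_i}(r)\vdash_v\fact_{v_{i+1}}(r)$ for all $r\in T$. Replacing the premises one at a time, we get $\Gamma\nvdash_v\K_F\beta[g]$ for $\Gamma=\Gamma_{v_m}(T)$.

The claims in $\Gamma$ are $F$-stable by Lemma~\ref{lem:escape}. So $\K_F(\Gamma\To\beta[g])\notin\ell(v_m)$ by Transfer. The chain in (C2) gives a state $v'\sim_Fv_m$ in the subtree rooted at $v_m$ with $\Gamma\nvdash_{v'}\beta[g]$. By Lemma~\ref{lem:escape}, $\Gamma=\Gamma_{v'}(T)$. Thus $(v',g)\nVdash\beta$ by the induction hypothesis, and $v\sim_Fv'$.

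\smallskip\noindent\emph{Case 5: $\alpha=[\bar x]\psi$.} Let $\mathbf s=g(\bar x)$. Every token among the entries of $\mathbf s$ belongs to $T$. By Lemmas~\ref{lem:run}(b) and~\ref{lem:trace}(d), $\Gamma_v(T)\vdash_v[\mathbf s]\phi'$ for every $\phi'$ promised at $(v,\mathbf s)$. By (C3), some $t'\in\mathcal T$ contains all these formulae and omits $\psi$. By (C1), $t'=\ell(v')$ for some state $v'$. Then $(v,\mathbf s,v')\in M$ and $v'\nVdash\psi$.
\end{proof}

\subsection{Completeness and Decidability}

\begin{lemma}\label{lem:equiv}
The following are equivalent: $\chi$ is satisfiable; $\nvdash\neg\chi$; $\chi$ belongs to a member of a coherent family.
\end{lemma}
\begin{proof}
Two implications are Theorem~\ref{th:sound} and Lemma~\ref{lem:coherent}. For the third, take a type containing $\chi$ as the root. By Lemma~\ref{lem:truth}, $\chi$ is true at the root. By the same lemma, $\St_\A\bot$ is false at every state, which means that the mechanism is nonterminating.
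\end{proof}

\begin{theorem}\label{th:complete}
Every formula that is true in all states of all epistemic transition systems is provable. For each $k$, one can compute finitely many axiom schemes that suffice for all such formulae whose scripts have size at most $k$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:equiv} to the negation of the formula. The proof of Lemma~\ref{lem:coherent} is unchanged if the whole system is restricted to conditionals with at most $B+1$ premises and claims of size at most $f(k)$. Up to renaming and the choice of goals and tests, there are finitely many such conditionals. So the restricted axioms form finitely many schemes.
\end{proof}

\begin{theorem}\label{th:decide}
Satisfiability of a formula with at most $n\ge2$ distinct subformulae, whose scripts have size at most $k$, is decidable in time $2^{n^{f(k)}}$.
\end{theorem}
\begin{proof}
List the at most $2^{|\Sigma|}$ types. In each $\approx_\varnothing$-class, repeatedly delete types that violate (C2) or (C3) relative to the remaining ones. No member of a coherent family is ever deleted, and what remains of each class is coherent. By Lemma~\ref{lem:equiv}, $\chi$ is satisfiable iff a remaining type contains it. There are at most $2^{|\Sigma|}$ rounds, and each takes time $2^{n^{f(k)}}$.
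\end{proof}

\section{Iterated Know-How}\label{sec:mu}

We now allow least fixpoints $\mu p.\phi$, and hence greatest ones. Variable $p$ must occur only positively in $\phi$ and must have no free occurrence in a test. Goals count as positive positions. We assume that distinct fixpoint subformulae bind distinct variables.

\begin{theorem}\label{th:mu}
Theorem~\ref{th:decide} also holds for formulae with such fixpoints.
\end{theorem}

We reduce the problem to the propositional $\mu$-calculus with converse programs. Its satisfiability problem is in \textsc{ExpTime}, where size is the number of distinct subformulae~\cite{v98}. Modalities over regular programs are abbreviations that increase this number linearly. The new task is to record which script is responsible for each promise, so that a least fixpoint cannot be postponed forever.

\subsection{Targets}

Conjoin $\K_\varnothing\neg\St_\A\bot$ to the given formula. Replace each test $\phi$, innermost first, by a new variable $q$, and conjoin $\K_\varnothing(q\leftrightarrow\phi)$. Push negations inwards, and call the result $\chi$. Each subformula $o$ of $\chi$ headed by a script is then either \emph{positive}, of the form $\scr{\theta_o(\psi_z/z)}$, or \emph{negative}, of the form $\neg\scr{\theta_o(\neg\psi_z/z)}$. Here the goals of $\theta_o$ are distinct new variables $z$, the \emph{slots} of $o$, and the substitution is made for every slot. Different subformulae $o$ have different slots.

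A \emph{target} for $o$ assigns a set of states $\tau(z)$ to each slot of $o$. For positive $o$, a state \emph{meets} $\tau$ if $\theta_o$ is true there when each $z$ denotes $\tau(z)$. For negative $o$, it meets $\tau$ if $\theta_o$ is false there when each $z$ denotes the complement of $\tau(z)$. In both cases, larger targets are easier to meet.

Let $\chi^\circ$ result from $\chi$ by recursively replacing each $o$ with $p_o\wedge\bigwedge_z[R_z]\psi_z^\circ$, for new variables $p_o$ and binary relations $R_z$. An interpretation of these symbols is \emph{adequate} if, for each $o$, every state $u$ satisfying $p_o$ meets the target $\tau_{o,u}$ given by $\tau_{o,u}(z)=\{v\mid uR_zv\}$.

\begin{lemma}\label{lem:target}
If $\chi^\circ$ is true at $w$ under an adequate interpretation, then $w\Vdash\chi$. This does not require nontermination. Conversely, if $w\Vdash\chi$, then $\chi^\circ$ is true at $w$ under an adequate interpretation in which, for each $o$, the targets $\tau_{o,u}$ with $u\Vdash p_o$ are well-ordered by inclusion.
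\end{lemma}
\begin{proof}
By adequacy, $p_o\wedge\bigwedge_z[R_z]\psi_z$ implies $o$, whatever sets the formulae $\psi_z$ denote. The first statement follows by monotonicity.

For the converse, consider the evaluation parity game for $\chi$. At $(u,o)$, the verifier picks a target $\tau$ met at $u$, and the falsifier moves to some $(v,\psi_z)$ with $v\in\tau(z)$. Give these positions an even priority of least significance. We use the standard characterization of winning by signatures~\cite{se89,ej91}. The verifier wins from a position iff it lies in a set of positions that can be labeled by tuples of ordinals so that some move of the verifier, and every move of the falsifier, is progressive. A move is progressive if it stays in the set and the tuple, truncated at the current priority, does not increase lexicographically, and decreases if that priority is odd.

Fix such a labeling $\lambda$ of the winning region. Let $p_o$ hold at $u$ if $(u,o)$ is winning. For such $u$, let $uR_zv$ if $(v,\psi_z)$ is winning and $\lambda(v,\psi_z)\le\lambda(u,o)$. Target $\tau_{o,u}$ includes the target that the verifier picks, so $u$ meets it. It grows with $\lambda(u,o)$, which gives the well-ordering. The same labeling shows that the verifier wins the game for $\chi^\circ$.
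\end{proof}

\subsection{Scenarios}

A scenario records the steps taken in the proof of~\eqref{eq:refute}. Build $\Sigma$ from the scripts $\theta_o$. Every claim below carries a tag $o$ and is an instance of a script generated by $\theta_o$. A claim obtained from another keeps its tag. Premises are kept in a list, possibly with repetitions. We use a propositional variable for each conditional in $\Sigma$, and a variable $b_\rho$ for each closed script $\rho$ with a positive tag.

A \emph{scenario} for a negative $o$ is a sequence of at most $L=8Bk^22^{|\A|}$ moves that starts from $\To\theta_o$ and stays within $\Sigma$. The moves are as follows, where a parameter is new if it does not occur in the current conditional.
\begin{enumerate}
\item[(M1)] Delete a premise.
\item[(M2)] From a premise $\gamma$, obtain an additional premise $\gamma'$. This move has the \emph{guard} $\gamma\To\gamma'$.
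\item[(M3)] From a premise $\exists x\,\beta$, obtain an additional premise $\beta[e/x]$, where $e$ is new.
\item[(M4)] Add a closed premise $\rho$ with a positive tag. This move has the guard $b_\rho$.
\item[(M5)] Replace the conclusion $Qx\,\beta$ by $\beta[e/x]$, where $e$ is new if $Q=\forall$.
\item[(M6)] Replace the conclusion $q\test\beta$ by $\beta$, or the conclusion $\bigwedge\Delta$ by a member of $\Delta$.
\item[(M7)] If all premises are $F$-stable, replace the conclusion $\K_F\beta$ by $\beta$. This is an \emph{$F$-jump}.
\item[(M8)] If the conclusion is $[\mathbf s]z$, stop. This is a $\{\varnothing\}$-jump.
\end{enumerate}
Up to renaming of parameters, there are at most $n^{f(k)}$ scenarios. We write $hm$ for scenario $h$ followed by move $m$.

Take further variables $\mathit{end}$ and $q_h$, one for each scenario $h$. Take atomic programs $\mathtt e_C$ and $\mathtt r_C$ with label $C$, and $\mathtt j_h$ with label $\A$. Read $\K_F$ as the box for the equivalence relation generated by the programs whose label $E$ satisfies $F\sqsubseteq E$. If $h$ ends with an $F$-jump, let
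\[
J_h=\mathtt j_h;\ \bigl(\textstyle\bigcup_{C\in F}\mathtt r_C\bigr)^*;\ \mathit{end}?.
\]

An \emph{address} is either a closed script with a positive tag or a pair $(h,i)$, where $i$ is the position of a premise or of the conclusion in the last conditional of $h$. In a Kripke model for these symbols, we define \emph{links} between pairs of a point and an address:
\begin{enumerate}
\item[(L1)] from $(w,\rho)$ to $(w,\rho')$, if the tags agree and $\rho\To\rho'$ holds at $w$;
\item[(L2)] from $(w,\rho)$ to $(w',\rho)$, if $\rho$ is $C$-stable and an edge labeled $C$ joins $w$ and $w'$, in either direction;
\item[(L3)] from $(w,\rho)$ to $(w,(hm,i))$, if $m$ adds $\rho$ in position $i$ by (M4) and $q_{hm}$ holds at $w$;
\item[(L4)] from $(w,(h,i))$ to $(w',(hm,i'))$, if move $m$ keeps, obtains, or replaces the claim in position $i$ as the claim in position $i'$, and $q_{hm}$ holds at $w'$. Here $wJ_{hm}w'$ if $m$ is a jump, and $w'=w$ otherwise.
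\end{enumerate}
The \emph{initial address} of a positive $o$ is $\theta_o$. That of a negative $o$ is the conclusion of its empty scenario $\epsilon_o$.

For a slot $z$ of $o$, define $uR_zw'$ as follows. Variable $p_o$ holds at $u$, and a chain of links leads from $u$ and the initial address of $o$ to some $(w,A)$. Moreover, there is a scenario $h$ with conclusion $[\mathbf s]z'$ such that $q_h$ holds at $w$, $wJ_{h\,\mathrm{stop}}w'$, and
\begin{itemize}
\item if $o$ is positive, then $A$ is a closed script or a premise of $h$, and $\gamma\To[\mathbf s]z$ holds at $w$ for its claim $\gamma$;
\item if $o$ is negative, then $A$ is the conclusion of $h$ and $z'=z$.
\end{itemize}
Such a chain consists of links (L1) and (L2) among at most $f(k)$ addresses, followed by at most $L$ other links. Hence $R_z$ is defined by a regular program of size $n^{f(k)}$. From now on, $R_z$ in $\chi^\circ$ is read in Kripke models as this program.

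Let $\Psi$ be the conjunction of the following statements, where $h$ ranges over scenarios that have not stopped and are shorter than $L$.
\begin{enumerate}
\item The instances of the local axioms with conditionals in $\Sigma$ hold. Each $C$-stable conditional keeps its truth value along edges labeled $C$.
\item $p_o\to b_{\theta_o}$ for positive $o$, and $p_o\to q_{\epsilon_o}$ for negative $o$. Truth of the variables $b_\rho$ is preserved along links (L1) and (L2).
\item For moves (M1)--(M5), $q_h$ and the guard of $m$, if any, imply $q_{hm}$.
\item If the conclusion of $h$ is a conjunction or $q\test\beta$, then $q_h$ implies $q_{hm}$ for some move $m$ of kind (M6). In the second case, it also implies $q$.
\item For every jump $m$, $q_h\to\langle J_{hm}\rangle\top\wedge[J_{hm}]q_{hm}$.
\end{enumerate}
Formula $\chi^\circ\wedge\K_\varnothing\Psi$ has size $n^{f(k)}$. So Theorem~\ref{th:mu} follows from the next two lemmas.

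\subsection{Correctness of the Reduction}

\begin{lemma}
If $\chi$ is satisfiable, then $\chi^\circ\wedge\K_\varnothing\Psi$ has a Kripke model.
\end{lemma}
\begin{proof}
Take a system satisfying $\chi$ and the interpretation from Lemma~\ref{lem:target}. Call the targets $\tau_{o,u}$ with $u\Vdash p_o$ \emph{available}. The points of the Kripke model will be copies of states. We begin with one copy of each state. Each copy inherits the propositional variables of its state, including the $p_o$. A conditional holds at a copy if it is true at the state under every interpretation of the slots. Variable $b_\rho$ holds if $\rho$ is true at the state under some available target for its tag. Program $\mathtt e_C$ joins all copies of $\sim_C$-related states.

A \emph{realization} of a scenario at a point assigns votes to the parameters, and an available target to each position, of its last conditional. Each premise must be true under its target, and the conclusion must be false under the complement of its target. We construct realizations by recursion, and we make $q_h$ true exactly where one is constructed for $h$.

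At each point $u$ satisfying $p_o$ with $o$ negative, realize $\epsilon_o$ with target $\tau_{o,u}$. Given a realization of $h$ at $w$, extend it at $w$ along each move (M1)--(M5) whose guard holds. New parameters receive witnesses in (M3) and in the universal case of (M5), and arbitrary votes otherwise. Claims inherit their targets. A premise $\rho$ added by (M4) receives the \emph{least} available target under which it is true. For (M6), choose a move that keeps the conclusion false.

For an $F$-jump $m$ of kind (M7), choose a chain of $\sim_C$-steps, with coalitions $C\in F$, to a state where $\beta$ is false. The premises stay true, being $F$-stable. For (M8), with conclusion $[\mathbf s]z$ and its target $\tau$, choose a state in $\tau(z)$ that the mechanism can reach under the votes assigned to $\mathbf s$. The chain is then one $\sim_\varnothing$-step to that state. In both cases, make new copies of all states of the chain and join them in order by the programs $\mathtt r_C$. Add a $\mathtt j_{hm}$-edge from $w$ to the first copy. Make $\mathit{end}$ true only at the last copy, and realize $hm$ there. Then $J_{hm}$ leads from $w$ to this point and no other.

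The resulting model satisfies $\Psi$ everywhere. Each scenario has at most one realization at each point, because a scenario determines its prefixes and each new point is created by one jump.

Follow a chain of links from a point $u$ satisfying $p_o$ and the initial address of $o$. Let $o$ be positive. Each closed script reached by (L1) and (L2) is true under $\tau_{o,u}$. By the choice of least targets, each premise reached afterwards has a target included in $\tau_{o,u}$. So it is true under $\tau_{o,u}$ as well. If $o$ is negative, each conclusion reached has target $\tau_{o,u}$. In both cases, the choice made for (M8) shows that $uR_zw'$ holds only if the state of $w'$ belongs to $\tau_{o,u}(z)$.

Thus the map from copies to states preserves each $R_z$. It also preserves the variables of $\chi^\circ$ and is a bounded morphism for each $\K_F$. The relations $R_z$ occur in $\chi^\circ$ only in positive boxes. Hence $\chi^\circ$ is true at every copy of a state where it was true.
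\end{proof}

\begin{lemma}
If $\chi^\circ\wedge\K_\varnothing\Psi$ has a Kripke model, then $\chi$ is satisfiable.
\end{lemma}
\begin{proof}
Take the connected component of a point $w_0$ satisfying the formula. Forget the directions of edges and add all loops. The result is a frame, in which we let $\theta_o$ be active where $p_o$ holds, for positive $o$. Construct states and votes as in Section~\ref{sec:canon}. Lift the propositional variables to states along $\ell$, and let $uR_zv$ mean $\ell(u)R_z\ell(v)$. Map $\ell$ is a surjective bounded morphism for all $\K_F$ and $R_z$, so $\chi^\circ$ is true at the root. Define
\[
(v,\mathbf s,v')\in M\quad\text{iff}\quad uR_zv'\text{ whenever a run with origin $(\theta_o,u)$ promises $z$ at }(v,\mathbf s).
\]
It suffices to show that the interpretation is adequate. Then $\chi$ is true at the root by Lemma~\ref{lem:target}, and its conjunct $\K_\varnothing\neg\St_\A\bot$ gives nontermination.

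For positive $o$, adequacy follows by induction on the parts of $\theta_o$ as in Lemma~\ref{lem:truth}, using the runs with origin $(\theta_o,u)$. Also, Lemma~\ref{lem:trace}(a,b), applied along the path from $u$ to any state $v$, gives a chain of links
\begin{equation}\label{eq:links}
\text{from }(\ell(u),\theta_o)\text{ to }(\ell(v),\rho),\quad\text{where }\rho=\tr(\theta_o,u,v).
\end{equation}
In particular, $b_\rho$ holds at $\ell(v)$.

Let $o$ be negative, and let $p_o$ hold at $u_0$. Read each slot $z$ of $o$ as the complement of $\tau_{o,u_0}(z)$. For $\alpha$, $g$, and $T$ as in~\eqref{eq:refute}, we show that $(v,g)\nVdash\alpha$ whenever the steps below have produced a scenario $h$ such that:
\begin{itemize}
\item $q_h$ holds at $\ell(v)$, and $h$ ends in $\Gamma_v(T)\To\alpha[g]$, with one premise for each token;
\item links lead from the origin of each $r\in T$ to its premise of $h$ at $\ell(v)$;
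\item links lead from $\ell(u_0)$ and the initial address of $o$ to the conclusion of $h$ at $\ell(v)$.
\end{itemize}
Initially $\alpha=\theta_o$, $v=u_0$, and $h=\epsilon_o$. We follow the five cases of Lemma~\ref{lem:truth}.

Cases 1 and 2 are single moves (M6) and (M5). In Case 3, delete the premises for tokens outside $U$. Then obtain each $\fact_v(r_i)$ by (M2) and (M3), and delete the auxiliary premises. The source is the premise of the parent or, if there is no parent, the script $\rho$ of~\eqref{eq:links}, added by (M4). The guards hold by Lemma~\ref{lem:run}(a) and~\eqref{eq:links}. A token has the same origin as its parent, so the required links exist. Finish with (M5).

In Case 4, choose the escape as before and update the premises along it by (M2) and (M1). They become $F$-stable, so the $F$-jump $m$ is available. By $\Psi$, a $J_{hm}$-path from $\ell(v)$ leads to a point satisfying $q_{hm}$, where $h$ is now the updated scenario. All labels $E$ on this path satisfy $F\sqsubseteq E$. Lift it downwards from the end of the escape to a state $v'$. By Lemma~\ref{lem:escape}, the premises are $\Gamma_{v'}(T)$, and (L4) extends the links.

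In Case 5, the conclusion is $[\mathbf s]z'$. Choose $v'$ with $\ell(v)J_{h\,\mathrm{stop}}\ell(v')$. Then $u_0R_{z'}v'$, so $z'$ is false at $v'$. If a run with origin $(\theta_{o'},u)$ promises $z$ at $(v,\mathbf s)$, then Lemma~\ref{lem:run}(b), the links to the premises, and~\eqref{eq:links} give $uR_zv'$. Hence $(v,\mathbf s,v')\in M$.

Each case uses at most $7Bk2^{|\A|}$ moves and at most $B$ premises. At most $k$ cases follow one another, so the bound $L$ is never reached.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Finite Sets of Modalities}

\begin{corollary}\label{cor:exp}
Fix a finite set of script modalities. Satisfiability for the language with these modalities and all $\K_F$, with or without the fixpoints of Section~\ref{sec:mu}, is in \textsc{ExpTime}. It is \textsc{ExpTime}-hard already for the language with $\K_\varnothing$ and $\St_\varnothing$.
\end{corollary}
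\begin{proof}
Here $k$ is a constant, and expanding the modalities gives linearly many distinct subformulae. Apply Theorems~\ref{th:decide} and~\ref{th:mu}. Operator $\K_\varnothing$ is the universal modality, and $\St_\varnothing$ is the box of an arbitrary serial relation. Basic modal logic with the universal modality is \textsc{ExpTime}-hard~\cite[Chapters 6 and 7]{brv01}. It reduces to the serial case by relativizing both modalities to a new variable.
\end{proof}

\subsection{All Modalities}

In the rest of this section, $[x,z]\phi$ means that agent $a$ votes $x$ and all other agents vote $z$. Class \textsc{Tower} consists of the problems decidable in time bounded by a tower of exponentials of elementary height. Completeness is with respect to elementary reductions~\cite{s16}.

\begin{theorem}\label{th:tower}
With at least three agents, satisfiability is \textsc{Tower}-complete. Hardness needs neither fixpoints nor common knowledge.
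\end{theorem}
\begin{proof}
Membership follows from Theorem~\ref{th:mu}. Let $N_0=1$ and $N_{i+1}=2^{N_i}$. Consider the following problem: given Wang tiles, two of them $t_0$ and $t_1$, and a number $n$ in unary, can the cylinder $\mathbb Z_{N_n}\times\mathbb N$ be tiled with bottom row $t_0t_1\dots t_1$? It is \textsc{Tower}-hard, by the usual encoding of a Turing machine that runs forever on a circular tape of $N_n$ cells. We reduce it to satisfiability using nested counters in the manner of Stockmeyer~\cite{s74}. Votes will serve as sets of counter values.

For agents $a,b,c$ and variables $o_1,o_2,\mathit{vx}$, put
\[
\Nx\alpha=\K_{a,c}(o_1\test\K_{b,c}(\mathit{vx}\test\alpha)),\qquad
\Dg\alpha=\K_a(o_2\test\K_c(\mathit{vx}\test\alpha)).
\]
We use the same notation for formulae, with implication in place of the test. These operators are boxes for two relations, which lead from a state to its \emph{successors} and its \emph{digits}. A successor of a digit of $u$ is again a digit of $u$. Define, with distinct vote variables at each level and $\varepsilon\in\{0,1\}$,
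\begin{align*}
\mathit{Val}_0(x)&=\K_\varnothing[x,x]r_0,\\
\mathit{In}_i^\varepsilon(z)&=\exists x\,(\mathit{Val}_i(x)\wedge\K_\varnothing[x,z]m_\varepsilon),\\
\mathit{Set}_i^\phi(z)&=\Dg\bigl((\phi\test\mathit{In}_i^1(z))\wedge(\neg\phi\test\mathit{In}_i^0(z))\bigr),\\
\mathit{Val}_{i+1}(z)&=\K_\varnothing[z,z]r_{i+1}\wedge\mathit{Set}_i^{\mathit{bit}}(z).
\end{align*}
Let $\mathit{Fun}_i(\phi)=\scr{\exists z\,\mathit{Set}_i^\phi(z)}$ and $\mathit{Copy}_i(\phi,\psi)=\scr{\exists z(\mathit{Set}_i^\phi(z)\wedge\Nx\mathit{Set}_i^\psi(z))}$. Let $\mathit{zero}_0=\top$ and $\mathit{zero}_{i+1}=\Dg\neg\mathit{bit}$. Using level variables $L_0,\dots,L_{n+1}$, we assert the following under $\K_\varnothing$:
\begin{enumerate}
\item $L_i\to\neg\Nx\bot\wedge\Nx L_i$ for $i\le n+1$, and $L_{i+1}\to\neg\Dg\bot\wedge\Dg L_i$ for $i\le n$.
\item $L_i\to\neg\scr{\exists z(\mathit{In}_i^0(z)\wedge\mathit{In}_i^1(z))}$ for $i\le n$.
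\item For $i<n$, variable $L_i$ implies $\mathit{zero}_i\to\mathit{carry}$, $(\mathit{carry}\wedge\mathit{bit})\to\Nx\mathit{carry}$, and $\neg(\mathit{carry}\wedge\mathit{bit})\to\Nx(\mathit{zero}_i\vee\neg\mathit{carry})$.
\item $L_{i+1}\to\mathit{Fun}_i(\mathit{bit})\wedge\mathit{Copy}_i(\mathit{bit}\oplus\mathit{carry},\mathit{bit})$ for $i<n$.
\item Each $L_n$-state satisfies exactly one tile variable, and the tiles of its successors fit to its right.
\item $L_{n+1}$ implies $\mathit{Fun}_n(t)$ for each tile $t$, and $\mathit{Copy}_n(\mathit{top}_\kappa,\mathit{bot}_\kappa)$ for each colour $\kappa$. Here $\mathit{top}_\kappa$ and $\mathit{bot}_\kappa$ are the disjunctions of the tiles with that top and bottom colour.
\end{enumerate}
Finally, we conjoin $L_{n+1}\wedge\Dg((\mathit{zero}_n\to t_0)\wedge(\neg\mathit{zero}_n\to t_1))$. The formula can be written in exponential time.

Suppose that it is satisfied. For $i\le n$, we assign values in $\mathbb Z_{N_i}$ to the $L_i$-states so that (a) passing to a successor adds one, (b) $\mathit{zero}_i$ holds exactly at value $0$, and (c) states of equal value satisfy $\mathit{Val}_i(x)$ for the same votes $x$. This is trivial for $i=0$.

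Assume it for $i$, and let $u$ be an $L_{i+1}$-state. By item 1 and (a), the digits of $u$ take all values. By (c), the truth of $\mathit{In}_i^\varepsilon(z)$ at an $L_i$-state depends only on its value. By item 2, no $z$ satisfies both $\mathit{In}_i^0(z)$ and $\mathit{In}_i^1(z)$ at one value. Hence $\mathit{Fun}_i(\phi)$ at $u$ implies that the truth of $\phi$ at a digit of $u$ depends only on its value. Likewise, $\mathit{Copy}_i(\phi,\psi)$ implies that $\phi$ at a digit of $u$ agrees with $\psi$ at each digit of the same value of each successor of $u$.

If $i<n$, let the value of $u$ be the number whose $j$th bit is given by $\mathit{bit}$ at the digits of value $j$. Properties (b) and (c) follow. Along a chain of successive digits with values $0,\dots,N_i-1$, item 3 makes $\mathit{carry}$ true exactly when all lower bits are one. So item 4 gives (a). For $i=n$, the same observations and items 5 and 6 show that an infinite chain of successors of the initial state describes a tiling, row by row.

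Conversely, take a tiling. Form an infinite chain of level-$(n+1)$ vertices, one for each row. To each vertex of level $i+1$, attach its own cycle of level-$i$ vertices with values $0,\dots,N_i-1$. Mark this cycle with the tiles of the row if $i=n$. Otherwise, mark it with the bits and carries of the value of the vertex to which it is attached. Each vertex $u$ satisfies $\mathit{vx}$ and its level variable. It has two auxiliary states $u^1$ and $u^2$, satisfying $o_1$ and $o_2$.

The $\sim_a$-class of $u$ is $\{u,u^1,u^2\}$. Relation $\sim_b$ pairs $u^1$ with the next vertex after $u$. Each cycle, and the chain, forms a $\sim_c$-class together with the states $u^1$ of its vertices and the state $u^2$ of the vertex to which it is attached, if any. All other classes are singletons. Then successors and digits are as intended.

Let $V=\mathbb N$. If $a$ votes $x$ and $b$ votes $z$, the system moves to an additional state where $r_i$ holds iff $x<N_i$, and $m_\varepsilon$ holds iff the $x$th bit of $z$ is $\varepsilon$. By induction on $i\le n$, a level-$i$ vertex of value $j$ satisfies $\mathit{Val}_i(x)$ iff $x=j$, and $\mathit{In}_i^\varepsilon(z)$ iff the $j$th bit of $z$ is $\varepsilon$. All conjuncts of the formula follow.
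\end{proof}

\subsection{Determinism and Disjunction}

The last result shows that two features of the setting cannot be dropped. Its second part is a variant of the undecidability theorem for positive sentences in~\cite{cmm15}.

\begin{theorem}\label{th:undec}
With at least two agents, satisfiability over deterministic systems is undecidable. If scripts are closed under disjunction, then satisfiability over all systems is undecidable. Neither result needs knowledge, tests, or fixpoints.
\end{theorem}
\begin{proof}
Satisfiability is undecidable for first-order sentences $\forall x\exists y\forall z\,\xi$, where $\xi$ is quantifier-free, has only binary predicates, and has no equality~\cite{kmw62}. Write $\neg\xi$ as a disjunction of conjunctions $\xi_j$ of literals. Treat each predicate $P$ as a propositional variable. Obtain script $\xi_j^*$ by replacing literals $P(x_1,x_2)$ and $\neg P(x_1,x_2)$ with $[x_1,x_2]P$ and $[x_1,x_2]\neg P$. For a new variable $q$, consider
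\[
\scr{\forall x\exists y\,[x,y]q}\ \wedge\ \bigwedge_j\neg\scr{\exists x\exists y\exists z\,([x,y]q\wedge\xi_j^*)}.
\]
Suppose that this formula is true at state $w$ of a deterministic system. Interpret $P$ on $V$ by the script $[x,y]P$ at $w$. By determinism, $[x,y]\neg P$ defines its complement. So for every $x$ there is $y$ such that no $z$ satisfies any $\xi_j$, and the sentence is true.

Conversely, take a model of the sentence as the set of votes. Let votes $e$ of $a$ and $e'$ of a second agent lead, from every state, to a state $(e,e')$. There $P$ holds iff $P(e,e')$, and $q$ holds iff $\forall z\,\xi(e,e',z)$. This system is deterministic and satisfies the formula.

If disjunction is available, conjoin $\scr{\forall x\forall y([x,y]P\vee[x,y]\neg P)}$ for every $P$. Together with nontermination, this replaces the use of determinism.
\end{proof}

\section{Conclusion}\label{sec:concl}

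Strategies and know-how strategies are two members of an infinite family of modalities, which also covers informants, chains of command, and commonly known choices of votes. Over nondeterministic systems, the whole family has one complete logical system and a decision procedure. Each finite part of it stays in \textsc{ExpTime}, even under iteration.

Our results do not address perfect recall or a finite domain of votes. Nor do they address general strategies in which several members act on incomparable private information, since these call for branching quantifiers. Two further questions are to axiomatize the language with fixpoints and to determine which finite sets of script modalities have a finite axiomatization without auxiliary conditionals.

\end{document}
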